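# Inversion of Abel Integrals with Diagonal Weights: Lower Bounds and an Asymptotically Optimal Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness certificates of Chouzenoux, Della Valle and Pesquet for unfolded forward-backward networks require weights that are diagonal in the eigenbasis of the regularizer. We study the accuracy that this structure permits for Abel operators of order $0<a<1$, with the cosine basis used by these authors. Suppose that each output coefficient is an arbitrary function of the corresponding coefficient of the bias and of $d$ shared scalars, which depend continuously on the data. On a ball of smoothness $q>0$, we prove that the smallest worst-case error with exact data is $\exp(-(\pi+o(1))\sqrt{qd})$ as $d\to\infty$. Consequently, the optimal rate at noise level $\delta$ requires asymptotically $q\pi^{-2}(a+q)^{-2}\ln^2(1/\delta)$ shared scalars. A linear correction of the bias of that rank attains the rate. The lower bound covers moment-constrained networks with continuous data-dependent hyperparameters. For $a=1/2$, we also construct signals on which every network with diagonal weights and odd pointwise activations, initialized at zero or at the bias, has relative error arbitrarily close to one, whatever its depth.

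## 1 Introduction

**Inverse problem.** Let $\mathscr X$ be the real space $L^2(0,1)$, let $0<a<1$, and consider the Abel operator
$$
(Tx)(t)=\frac1{\Gamma(a)}\int_0^t(t-s)^{a-1}x(s)\,ds. \tag{1}
$$
The task is to recover $x$ from data $y^\delta$ such that $\|y^\delta-Tx\|\le\delta$. Smoothness is measured by $B=-d^2/dt^2$ with the boundary conditions $x'(0)=x(1)=0$. Its eigenfunctions are
$$
u_k(t)=\sqrt2\cos(\omega_kt),\qquad Bu_k=\omega_k^2u_k,\qquad \omega_k=(k+\tfrac12)\pi,\quad k\ge0 .
$$
We set $\|x\|_q=\|B^{q/2}x\|$. On a ball for this norm, the optimal order of the reconstruction error is $\delta^{q/(a+q)}$ [5, 7].

**Variational problem.** In the limiting case $a=1$, one has $T^*T=B^{-1}$. For fractional orders, the implementation in [1, Section 4] represents $T^*T$ by $B^{-a}$, while the back-projected data $T^*y^\delta$ are computed with the Abel kernel. The underlying problem is therefore
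$$
\underset{z\in\mathscr X}{\text{minimize}}\quad
\frac12\|B^{-a/2}z\|^2-\langle T^*y^\delta,z\rangle+\frac\tau2\|B^{r/2}z\|^2+\mu g(z), \tag{2}
$$
where $\tau,\mu,r>0$. The convex function $g$ encodes either a bound on a moment of $z$ or pointwise bounds on $z$.

**Neural network.** We consider networks of the form
$$
b_0=T^*y^\delta,\qquad x_0\in\{0,b_0\},\qquad
x_n=R_n(W_nx_{n-1}+V_nb_0)\quad(1\le n\le m), \tag{3}
$$
where $W_n$ and $V_n$ are bounded and diagonal in the basis $(u_k)$. Unfolding the forward-backward algorithm for (2) gives
$$
R_n=\operatorname{prox}_{\lambda_n\mu_ng},\qquad
W_n=\Pi_K(\mathbb 1-\lambda_nB^{-a}-\lambda_n\tau_nB^r),\qquad V_n=\lambda_n\Pi_K, \tag{4}
$$
where $\Pi_K$ projects onto the first $K$ modes.

Diagonal weights are what makes the Lipschitz certificates of [1] computable mode by mode. We ask how much accuracy can be gained within this structure by adding layers or modes, or by choosing better parameters.

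**Related works and contributions.** Certificates for unfolded networks were obtained in [3] for perturbations of the initialization, and in [1] for perturbations of the bias, using the bounds of [4]. The later work [2] allows the regularizer to vary across layers and still assumes a common eigenbasis. These works bound the sensitivity of a network, and do not bound its reconstruction error from below. The related problem of a mismatched adjoint in proximal gradient iterations is studied in [11].

Several results show that $B^{-a}$ is close to $T^*T$. Gorenflo and Yamamoto [5] proved that the two quadratic forms are equivalent, and Della Valle and Pouchol [8] developed regularization in Hilbert scales for Abel operators of general order. The eigenvalues of the two operators agree to first order [9]. Finer asymptotics for related eigenproblems exhibit phase shifts and boundary layers [10]. To our knowledge, the amount of interaction between cosine modes that inversion requires has not been determined.

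Our tools have classical sources. Root-exponential rates occur in rational approximation [12] and for eigenvalues of Hankel matrices [13]. Beckermann and Townsend [14] bound the numerical rank of Hilbert and Cauchy matrices by products of two logarithms, and our upper bound is in this line. The use of the Borsuk–Ulam theorem against continuous encodings follows DeVore, Howard and Micchelli [15]. The additional difficulty here is that a network also receives one coefficient per mode, which it may process in any way.

Our contributions are as follows.

1. For $0<a<1$, we consider all methods that process each coefficient of $b_0$ separately, with the help of $d$ shared scalars depending continuously on the data. Their optimal error on a ball of smoothness $q$ is $\exp(-(\pi+o(1))\sqrt{qd})$. We deduce, with its leading constant, the number of scalars needed for the rate $\delta^{q/(a+q)}$ (Theorem 3.7).
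2. We show that the lower bound applies to the moment-constrained network of [1], including its continuous data-dependent hyperparameters, uniformly in $K$ (Proposition 3.8).
3. For $a=1/2$ and odd pointwise activations, we construct signals on which no network (3) improves appreciably on the zero output (Theorem 4.1). For the constraint $0\le x\le1$, we show that (2) is inconsistent for every nonzero continuous admissible signal with $x(1)<1$ (Proposition 4.3).

**Outline.** Section 2 fixes the notation. Section 3 computes the matrix of $T^*T$ and establishes matching lower and upper bounds. Section 4 treats pointwise constraints.

## 2 Notation

We identify a function with its sequence of coefficients in the basis $(u_k)$, and write
$$
\sigma=\sin(\pi a),\qquad v_k=\ln\omega_k>0,\qquad
\widehat\kappa(\zeta)=\int_{\mathbb R}\kappa(v)e^{-i\zeta v}\,dv .
$$
The letters $c,C$ denote positive constants that may change from line to line.

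A kernel has rank at most $n$ if it is a sum of $n$ products $\alpha(v)\beta(v')$. If $\phi$ belongs to a translation-invariant space of functions of dimension $n$, then $\phi(v-v')$ has rank at most $n$.

We use the Borsuk–Ulam theorem: a continuous map from a centered sphere of a Euclidean space of dimension greater than $d$ into $\mathbb R^d$ takes the same value at two antipodal points. We also use the following result.

**Proposition 2.1** ([5]; see also [6, proof of Theorem 2.1], after the reflection $t\mapsto1-t$). *The range of $T^*$ is the domain of $B^{a/2}$, and $G=B^{a/2}T^*$ is a bounded operator on $\mathscr X$ with a bounded inverse.*

In particular, $T=G^*B^{-a/2}$.

Fix $q>0$, $\rho>0$, and $\bar x$ with $\|\bar x\|_q<\infty$. The class of signals is
$$
\mathcal K=\{x:\|x-\bar x\|_q\le\rho\}.
$$
The free center allows $\mathcal K$ to be placed inside a moment constraint set.

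**Definition 2.2.** A map $\Phi:\mathscr X\to\mathscr X$ belongs to $\mathcal N_d$ if there exist a map $\varphi:\mathscr X\to\mathbb R^d$, continuous on $T(\mathcal K)$, and arbitrary functions $F_k:\mathbb R\times\mathbb R^d\to\mathbb R$ such that
$$
\langle\Phi(y),u_k\rangle=F_k\big(\langle T^*y,u_k\rangle,\varphi(y)\big)
\qquad(y\in\mathscr X,\ k\ge0).
$$
We call $\Phi$ a *mode-wise method with $d$ shared scalars*, and set
$$
e_d=\inf_{\Phi\in\mathcal N_d}\ \sup_{x\in\mathcal K}\|\Phi(Tx)-x\| .
$$

For $a=1$, the maps $\Pi_KBT^*$ would give $e_0=0$.

## 3 Accuracy of mode-wise methods

### 3.1 Matrix of the normal operator

Up to a remainder that is easy to approximate, the matrix of $T^*T-B^{-a}$ consists of two convolution kernels in the variable $\ln\omega$, one for each end of the interval. Define the even functions
$$
\kappa_0(v)=\tan(\pi a)\frac{\sinh((\frac12-a)v)}{\sinh v},\qquad
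\kappa_1(v)=\sigma\frac{\sinh(v/2)}{\sinh v}.
$$
For $a=1/2$, the first formula is understood as its limit $v/(\pi\sinh v)$. Set
$$
H_{jk}=(\omega_j\omega_k)^{-a-1/2}\Big((-1)^{j+k}\kappa_1(v_j-v_k)-\kappa_0(v_j-v_k)\Big). \tag{5}
$$

**Lemma 3.1.** *We have*
$$
\langle Tu_j,Tu_k\rangle=\omega_k^{-2a}\delta_{jk}+H_{jk}+E_{jk},
$$
*where, for every integer $N\ge1$, the matrix $E$ is entrywise within $Ce^{-2N}$ of a matrix of rank at most $CN$.*

*Proof.* Let $f_\omega(t)$, for $t\ge0$, be the integral (1) applied to $\cos(\omega\,\cdot)$. We use
$$
\frac{t^{a-1}}{\Gamma(a)}=\frac\sigma\pi\int_0^\infty\xi^{-a}e^{-\xi t}d\xi,
\qquad
\int_0^te^{-\xi(t-s)}\cos(\omega s)\,ds=\frac{\xi\cos\omega t+\omega\sin\omega t-\xi e^{-\xi t}}{\xi^2+\omega^2}.
$$
These identities give $f_\omega=c_\omega-r_\omega$, with
$$
c_\omega(t)=\omega^{-a}\cos\Big(\omega t-\frac{\pi a}2\Big),\qquad
r_\omega(t)=\frac\sigma\pi\int_0^\infty\frac{\xi^{1-a}e^{-\xi t}}{\xi^2+\omega^2}\,d\xi .
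$$
The function $r_\omega$ is integrable on $(0,\infty)$ because $a<1$. Moreover, $0\le r_\omega\le r_\omega(0)\le\omega^{-a}$.

Put $\omega=\omega_j$ and $\omega'=\omega_k$. Since $f_\omega f_{\omega'}=c_\omega c_{\omega'}-f_\omega r_{\omega'}-r_\omega c_{\omega'}$,
$$
\langle Tu_j,Tu_k\rangle=2\int_0^1c_\omega c_{\omega'}-2\int_0^\infty f_\omega r_{\omega'}-2\int_0^\infty r_\omega c_{\omega'}+E_{jk}, \tag{6}
$$
where
$$
E_{jk}=2\int_1^\infty(f_\omega r_{\omega'}+r_\omega c_{\omega'}).
$$

**Main terms.** Since $\omega+\omega'=(j+k+1)\pi$,
$$
2\int_0^1c_\omega c_{\omega'}=(\omega\omega')^{-a}\Big(\delta_{jk}+\sigma\frac{1+(-1)^{j+k}}{\omega+\omega'}\Big).
$$
For $-1<\theta<3$, we have the classical integral
$$
\mathcal I(\theta):=\int_0^\infty\frac{\xi^\theta\,d\xi}{(\xi^2+\omega^2)(\xi^2+\omega'^2)}
=\frac{\pi}{2\cos(\pi\theta/2)}\,\frac{\omega'^{\,\theta-1}-\omega^{\theta-1}}{\omega^2-\omega'^2},
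$$
extended by continuity when $\theta=1$ or $\omega=\omega'$. The Laplace transform of $f_\omega$ is $\xi^{1-a}/(\xi^2+\omega^2)$. Fubini's theorem therefore yields
$$
2\int_0^\infty f_\omega r_{\omega'}=\frac{2\sigma}\pi\,\mathcal I(2-2a)=(\omega\omega')^{-a-1/2}\kappa_0(v_j-v_k).
$$
Likewise, the Laplace transform of $c_{\omega'}$ yields
$$
2\int_0^\infty r_\omega c_{\omega'}
=\frac{2\sigma}\pi\,\omega'^{-a}\Big(\cos\frac{\pi a}2\,\mathcal I(2-a)+\omega'\sin\frac{\pi a}2\,\mathcal I(1-a)\Big)
=\frac{\sigma(\omega\omega')^{-a}}{\omega+\omega'} .
$$
The last expression equals $(\omega\omega')^{-a-1/2}\kappa_1(v_j-v_k)$. Substitution in (6) proves the formula.

**Remainder.** Expand $(\xi^2+\omega^2)^{-1}$ to $N$ terms in powers of $\xi^2/\omega^2$. Then $r_\omega(t)$ differs from a linear combination of the functions $t^{a-2-2n}$, $0\le n<N$, by at most
$$
\Gamma(2N+2-a)\,\omega^{-2N-2}\,t^{a-2-2N}.
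$$
This is at most $e^{-2N}t^{-2}$ when $t\ge1$ and $\omega\ge2e(N+1)$.

The $N$ power functions are integrable on $(1,\infty)$, and the functions $f_{\omega_k}$ and $c_{\omega_k}$ are uniformly bounded. Thus, outside its first $O(N)$ rows and columns, $E$ is entrywise within $Ce^{-2N}$ of a matrix of rank at most $2N$. Restoring these rows and columns adds $O(N)$ to the rank. $\square$

The constant $\pi$ in the main result comes from the next lemma.

**Lemma 3.2.** *Let $\kappa\in\{\kappa_0,\kappa_1\}$. Then $\kappa$ and all its derivatives are bounded, and the following hold with constants depending only on $a$.*

1. *For $0<h\le1$, every finite Toeplitz matrix $(\kappa((l-l')h))_{l,l'}$ has smallest eigenvalue at least $ce^{-\pi^2/h}$.*
2. *Let $\Lambda\ge1$. On a rectangle on which $v-v'\ge1$, or on which $v-v'\le-1$, the kernel $\kappa(v-v')$ is uniformly within $Ce^{-\Lambda}$ of a kernel of rank at most $C\Lambda$.*
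3. *Let $\Lambda\ge1$. When $v$ and $v'$ range over an interval of length $U$, the kernel $\kappa(v-v')$ is uniformly within $Ce^{-\Lambda}$ of a kernel of rank at most $U\Lambda/\pi^2+C\Lambda$.*

*Proof.* For $|\beta|<1$, the Fourier transform of $\sinh(\beta v)/\sinh v$ is $\pi\sin(\pi\beta)/(\cosh\pi\zeta+\cos\pi\beta)$. Hence
$$
\widehat\kappa_0(\zeta)=\frac{\pi\sigma}{\cosh\pi\zeta+\sigma},\qquad
\widehat\kappa_1(\zeta)=\frac{\pi\sigma}{\cosh\pi\zeta}.
$$
In both cases $ce^{-\pi|\zeta|}\le\widehat\kappa(\zeta)\le Ce^{-\pi|\zeta|}$, which implies the boundedness of the derivatives.

**Item 1.** Restricting the integral to $|\zeta|\le\pi/h$ gives
$$
\sum_{l,l'}z_lz_{l'}\kappa((l-l')h)
=\frac1{2\pi}\int\widehat\kappa(\zeta)\Big|\sum_lz_le^{ilh\zeta}\Big|^2d\zeta
\ge\frac ch\,e^{-\pi^2/h}\sum_lz_l^2 .
$$

**Item 2.** The function $(1-e^{-2v})\kappa(v)$ is a combination of two decaying exponentials, or a multiple of $ve^{-v}$. Let $N=\lceil\Lambda\rceil$. Then
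$$
\phi_N(v):=(1-e^{-2Nv})\kappa(v)=\sum_{n=0}^{N-1}e^{-2nv}(1-e^{-2v})\kappa(v)
$$
belongs to a translation-invariant space $\mathcal V_N$ of dimension at most $2N$. Moreover, $|\kappa(v)-\phi_N(v)|\le Ce^{-2Nv}$. This settles the case $v-v'\ge1$, and the other case follows by evenness.

**Item 3.** Set $U'=U+1$. Poisson's summation formula gives, for $|v|\le U$,
$$
\kappa(v)=\frac1{U'}\sum_{l\in\mathbb Z}\widehat\kappa\Big(\frac{2\pi l}{U'}\Big)e^{2\pi ilv/U'}
-\sum_{n\ge1}\kappa(nU'+v)-\sum_{n\ge1}\kappa(nU'-v).
$$
In the first sum, keep the terms with $|l|\le U'\Lambda/(2\pi^2)$. They define a real kernel of rank at most $U'\Lambda/\pi^2+1$, and the discarded terms total at most $Ce^{-\Lambda}$.

In the other two sums, replace $\kappa$ by $\phi_N$. Since $nU'\pm v\ge n$, the error is at most $Ce^{-2N}$. The convergent sum $\sum_{n\ge1}\phi_N(nU'+\cdot)$ belongs to the finite-dimensional space $\mathcal V_N$. These two sums therefore contribute a rank of at most $4N$. $\square$

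### 3.2 Decomposition into frequency bands

Let $\Omega$ be a large cutoff frequency and set $\ell=\ln\Omega$. Let $P$ be the projection onto the modes with $\omega_k<\Omega$, and let $M$ be the matrix of $PT^*TP$ on these modes. There are at most $\Omega$ such modes, and the sum of their $\omega_k^{-1}$ is $O(\ell)$.

Given an integer $S\ge2$, we partition them into the bands
$$
I_s=\{k:(s-1)\ell/S\le v_k<s\ell/S\},\qquad 1\le s\le S .
$$
Let $M^\flat$ be the block diagonal matrix whose entries are $\omega_k^{-2a}\delta_{jk}+H_{jk}$ when $j$ and $k$ lie in the same band, and zero otherwise. In the estimates below, $S$ is fixed while $\Omega\to\infty$, and constants may depend on $S$.

**Lemma 3.3.** *Fix $p>0$. For large $\Omega$,*
$$
M=M^\flat+L+\Delta,\qquad \operatorname{rank}L=O(\ell),\qquad\|\Delta\|\le\Omega^{-p}. \tag{7}
$$
*In addition,*
$$
\|B^aM^\flat\|\le C\ell\,\Omega^{a/S}. \tag{8}
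$$

*Proof.* Let $\Lambda=(p+2)\ell$. By Lemma 3.1, $E$ is entrywise within $Ce^{-\Lambda}$ of a matrix of rank $O(\ell)$.

Consider a block $I_s\times I_{s'}$ of $H$ with $s<s'$, and set $v_*=s\ell/S$. Split this block into the three rectangles defined by
$$
v_j<v_*-1;\qquad v_j\ge v_*-1,\ v_k\ge v_*+1;\qquad v_j\ge v_*-1,\ v_k<v_*+1 .
$$
Lemma 3.2(2) applies to the first two, and Lemma 3.2(3) with $U=2$ applies to the third. The row and column factors in (5) have modulus at most one and do not increase ranks. So this block is also entrywise within $Ce^{-\Lambda}$ of a matrix of rank $O(\ell)$. The case $s>s'$ is symmetric.

There are fewer than $S^2$ blocks, and the total error has norm at most $C\Omega e^{-\Lambda}\le\Omega^{-p}$. This proves (7).

Within a band, $|\omega_j^{2a}H_{jk}|\le C\Omega^{a/S}(\omega_j\omega_k)^{-1/2}$. Bounding the operator norm of this part by its Hilbert–Schmidt norm gives (8). $\square$

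We will need to evaluate $\kappa_0$ and $\kappa_1$ very accurately while using only one residue class of indices.

**Lemma 3.4.** *For every integer $\nu\ge1$, there is a constant $C_\nu$ with the following property. Let $0<\eta\le1$, $\eta e^v\ge C_\nu$, and $\varrho\in\{0,1,2,3\}$. There exist weights $(w_k)$ supported on*
$$
\{k:\ k\equiv\varrho\ (\mathrm{mod}\ 4),\ \ v\le v_k\le v+\eta\}
$$
*such that $\sum_kw_kQ(v_k)=Q(v)$ for every polynomial $Q$ of degree less than $\nu$, and*
$$
\sum_k|w_k|\le C_\nu,\qquad \sum_kw_k^2\,\omega_k\le C_\nu/\eta .
$$

*Proof.* The number $n$ of admissible points $v_k$ is comparable to $\eta e^v$, and their consecutive gaps are comparable to $\eta/n$. Number them in increasing order and let $n'=\lfloor n/\nu\rfloor$.

For $1\le i\le n'$, the points numbered $i,i+n',\dots,i+(\nu-1)n'$ are separated by at least $c_\nu\eta$. Their Lagrange weights for evaluation at $v$ are thus bounded in terms of $\nu$. Average these $n'$ formulas. Their supports are disjoint, so the resulting weights are $O(1/n)$. Both estimates follow. $\square$

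### 3.3 Signals that are hidden from half of the modes

Let $P'$ be the projection onto the modes with $\omega_k<\Omega$ and $k\equiv0$ or $1\pmod4$. We look for a large space of signals whose bias vanishes on these modes, although the signals themselves do not.

**Proposition 3.5.** *As $\Omega\to\infty$, there are subspaces $X_\Omega\subset\operatorname{ran}P$ such that*
$$
\dim X_\Omega\ge(q-o(1))\,\ell^2/\pi^2
$$
*and, for every $x\in X_\Omega$,*
$$
P'T^*Tx=0,\qquad \|P'x\|\ge\tfrac12\Omega^{-q}\|x\|_q. \tag{9}
$$

*Proof.* Fix $S$ and apply Lemma 3.3 with $p=q+3$.

**Test vectors.** Call a band $s$ active if $s\ge2$ and $q(S-s)>4$. For such a band, define $h_s$, $n_s$ and the nodes $v_{s,l}$ by
$$
\frac{\pi^2}{h_s}=\frac{q(S-s)-4}S\,\ell,\qquad
n_s=\Big\lfloor\frac{\ell/S-1}{h_s}\Big\rfloor,\qquad
v_{s,l}=\frac{(s-1)\ell}S+lh_s\quad(0\le l<n_s).
$$
Set $\eta=\Omega^{-1/(2S)}$ and $\nu=\lceil2S(q+1)\rceil$, so that $\eta^\nu\le\Omega^{-q-1}$.

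For large $\Omega$, we have $\eta<h_s\le1$. The windows $[v_{s,l},v_{s,l}+\eta]$ are then disjoint and lie in their bands. Since $s\ge2$, we also have $\eta e^{v_{s,l}}\ge\Omega^{1/(2S)}$. Lemma 3.4 thus provides weights $w^{s,l,\varrho}$ at each node and for each residue $\varrho$. Define vectors $\alpha^{s,l,\varrho}$ by
$$
\alpha^{s,l,\varrho}_k=w_k^{s,l,\varrho}\,\omega_k^{a+1/2}.
$$
They have disjoint supports and norms at most $C\eta^{-1/2}\Omega^{as/S}$.

Let $A_s'$ be the matrix whose columns are the $\alpha^{s,l,\varrho}$ with $\varrho\in\{0,1\}$. Let $A_s''$ be the corresponding matrix for $\varrho\in\{2,3\}$. For large $\Omega$,
$$
\|A_s'\|,\ \|A_s''\|\le\Omega^{(as+1/2)/S}. \tag{10}
$$

**Coupling between the two families.** The diagonal of $M^\flat$ does not contribute to $(A_s')^\top M^\flat A_s''$, because the supports are disjoint. Expand $\kappa_0$ and $\kappa_1$ to degree $\nu-1$ around $(l-l')h_s$. By (5) and Lemma 3.4, the entries of this matrix are
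$$
(-1)^{\varrho+\varrho'}\kappa_1((l-l')h_s)-\kappa_0((l-l')h_s)+O(\Omega^{-q-1}).
$$
Let $K_i=(\kappa_i((l-l')h_s))_{l,l'}$. Up to an error of norm $O(\ell^2\Omega^{-q-1})$, the matrix is
$$
\begin{pmatrix}K_1-K_0&-K_1-K_0\\-K_1-K_0&K_1-K_0\end{pmatrix}.
$$
This matrix acts as $-2K_0$ on vectors $(z,z)$ and as $2K_1$ on vectors $(z,-z)$. By Lemma 3.2(1), the smallest singular value of $(A_s')^\top M^\flat A_s''$ is therefore at least
$$
ce^{-\pi^2/h_s}=c\,\Omega^{-q+(qs+4)/S}.
$$

Let $x''=A_s''z$. By (10), $\|x''\|_q\le\Omega^{((a+q)s+1/2)/S}\|z\|$. Since the columns of $A_s'$ lie in $\operatorname{ran}P'$,
$$
\|P'M^\flat x''\|\ge\frac{\|(A_s')^\top M^\flat A_s''z\|}{\|A_s'\|}
\ge c\,\Omega^{-q+(3-2as)/S}\|x''\|_q .
$$
On the band $I_s$, we have $\omega_j^{2a}\ge\Omega^{2a(s-1)/S}$. Let $X''$ be the sum of the ranges of the $A_s''$ over the active bands. As $M^\flat$ is block diagonal, we obtain
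$$
\|P'B^aM^\flat x''\|\ge c\,\Omega^{-q+(3-2a)/S}\|x''\|_q\qquad(x''\in X''). \tag{11}
$$

**Conclusion of the proof.** Define
$$
X=\{x\in\operatorname{ran}P'\oplus X'':\ P'Mx=0,\ Lx=0\}.
$$
Counting equations gives
$$
\dim X\ge2\sum_{s\text{ active}}n_s-\operatorname{rank}L
=\frac{2\ell^2}{\pi^2S^2}\sum_{s=2}^S\big(q(S-s)-4\big)_+-O(\ell). \tag{12}
$$
Let $x=x'+x''\in X$, where $x'=P'x$. By (7),
$$
P'B^aM^\flat x''=-P'B^aM^\flat x'-P'B^a\Delta x .
$$
Together with (8) and (11), this implies
$$
c\,\Omega^{-q+(3-2a)/S}\|x''\|_q\le C\ell\,\Omega^{a/S}\|x'\|+\Omega^{-q-1}\big(\|x'\|+\|x''\|_q\big).
$$
Since $3-2a>a$, it follows that $\|x''\|_q\le\Omega^q\|x'\|$ for large $\Omega$. Also $\|x'\|_q\le\Omega^q\|x'\|$, so (9) holds on $X$.

The coefficient of $\ell^2$ in (12) tends to $q/\pi^2$ as $S\to\infty$. Letting $S$ increase sufficiently slowly with $\Omega$ completes the proof. $\square$

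### 3.4 Correction of the bias

**Proposition 3.6.** *As $\Omega\to\infty$, there are bounded linear operators $L_\Omega:\mathscr X\to\operatorname{ran}P$ of rank at most $(q+o(1))\ell^2/\pi^2$ such that $\Phi_\Omega=B^aP(T^*-L_\Omega)$ satisfies*
$$
\|\Phi_\Omega\|\le C\Omega^a,\qquad \|\Phi_\Omega Tx-x\|\le C\Omega^{-q}\|x\|_q. \tag{13}
$$
*The constant in (13) depends only on $a$.*

*Proof.* **Approximation of the matrix.** Fix $S$ and apply Lemma 3.3 with $p=q+3$. In the band $I_s$, approximate $\kappa_0$ and $\kappa_1$ by Lemma 3.2(3), with
$$
U=\ell/S,\qquad \Lambda_s=\big(q(S-s+1)+1\big)\ell/S .
$$
This yields an approximation $\widetilde H$ of $M^\flat-B^{-a}P$. The entries of $B^a(M^\flat-B^{-a}P-\widetilde H)B^{-q/2}$ in the band $I_s$ are bounded by
$$
Ce^{-\Lambda_s}\Big(\frac{\omega_j}{\omega_k}\Big)^a\omega_k^{-q}(\omega_j\omega_k)^{-1/2}
\le C\,\Omega^{-q-(1-a)/S}(\omega_j\omega_k)^{-1/2}.
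$$
The norm of this matrix is thus $O(\ell\,\Omega^{-q-(1-a)/S})$. Set $L_0=\widetilde H+L$ and $D=B^a(M-L_0)-P$, extended by zero on $\ker P$. For large $\Omega$,
$$
\|DB^{-q/2}\|\le\Omega^{-q},\qquad\text{and hence}\qquad\|D\|\le1. \tag{14}
$$
Furthermore,
$$
\operatorname{rank}L_0\le\frac{2\ell}{\pi^2S}\sum_{s=1}^S\Lambda_s+O(\ell)
=\Big(q+\frac{q+2}S\Big)\frac{\ell^2}{\pi^2}+O(\ell).
$$
Letting $S$ increase slowly gives the announced rank.

**Stability and error.** Let $Z=B^{a/2}P(G^*)^{-1}$, with $G$ as in Proposition 2.1. Then $ZT=P$ and $TZ=G^*P(G^*)^{-1}$. With constants depending only on $a$,
$$
\|Z\|\le C\Omega^a,\qquad\|TZ\|\le C,\qquad\|B^aPT^*\|\le C\Omega^a .
$$
Take $L_\Omega=L_0Z$. By the definition of $D$,
$$
\Phi_\Omega=B^aPT^*(\mathbb 1-TZ)+(P+D)Z,
$$
which gives the first bound in (13). It also gives
$$
\Phi_\Omega Tx-x=B^aPT^*\,T(\mathbb 1-P)x+Dx-(\mathbb 1-P)x .
$$
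Since $\|T(\mathbb 1-P)x\|\le C\Omega^{-a-q}\|x\|_q$, the second bound follows from (14). $\square$

We can now state the main result.

**Theorem 3.7.** *Let $0<a<1$ and $q>0$, and let $\mathcal K$ and $\mathcal N_d$ be as in Section 2.*

1. *We have $e_d>0$ for every $d$, and*
$$
e_d=\exp\big(-(\pi+o(1))\sqrt{qd}\,\big)\qquad(d\to\infty).
$$
2. *Suppose that maps $\Phi^\delta\in\mathcal N_{d(\delta)}$ satisfy, as $\delta\to0$,*
$$
\sup_{x\in\mathcal K}\ \sup_{\|y^\delta-Tx\|\le\delta}\|\Phi^\delta(y^\delta)-x\|=O\big(\delta^{q/(a+q)}\big). \tag{15}
$$
*Then*
$$
\liminf_{\delta\to0}\frac{d(\delta)}{\ln^2(1/\delta)}\ge\frac{q}{\pi^2(a+q)^2}.
$$
3. *There are linear maps $\Phi^\delta\in\mathcal N_{d(\delta)}$ satisfying (15), with Lipschitz constants $O(\delta^{-a/(a+q)})$, for which $d(\delta)/\ln^2(1/\delta)$ tends to $q/(\pi^2(a+q)^2)$.*

*Proof.* Let $\Phi\in\mathcal N_d$ and suppose that $d<\dim X_\Omega$. By the Borsuk–Ulam theorem, there is an $x\in X_\Omega$ with $\|x\|_q=\rho$ such that
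$$
\varphi(T(\bar x+x))=\varphi(T(\bar x-x)).
$$
By (9), the biases of the signals $\bar x\pm x$ agree on the modes selected by $P'$. Definition 2.2 then gives
$$
P'\Phi(T(\bar x+x))=P'\Phi(T(\bar x-x)).
$$
One of the two errors is therefore at least $\|P'x\|\ge\rho\,\Omega^{-q}/2$. In particular, $e_d>0$.

For $0<\varepsilon<q$ and large $d$, Proposition 3.5 allows the choice $\ell=\pi\sqrt{d/(q-\varepsilon)}$. This proves the lower bound in item 1.

The map $\Phi_\Omega$ belongs to $\mathcal N_d$ whenever $d\ge\operatorname{rank}L_\Omega$, the shared scalars being the coordinates of $L_\Omega y$ in a basis of its range. For large $d$, we may take $\ell=\pi\sqrt{d/(q+\varepsilon)}$. Then (13) gives the upper bound in item 1.

Condition (15) implies $e_{d(\delta)}=O(\delta^{q/(a+q)})$. Hence $d(\delta)\to\infty$, and item 2 follows from item 1.

Finally, (13) bounds the error of $\Phi_\Omega$ with noisy data by $C(\Omega^{-q}\|x\|_q+\Omega^a\delta)$. The choice $\Omega=\delta^{-1/(a+q)}$ proves item 3. $\square$

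### 3.5 Link with the original neural network

**Proposition 3.8.** *Consider the network (3)–(4), with output $x_m$ or $\Pi_Kx_m$. Assume that:*

- *$g$ is proper, convex and lower semicontinuous, and depends on $z$ only through $J\ge1$ moments $\langle z,\chi_1\rangle,\dots,\langle z,\chi_J\rangle$;*
- *all the $\lambda_n>0$ and $\tau_n\ge0$ are continuous functions of the same $d_0$ scalar features of the data, and these features are continuous on $T(\mathcal K)$;*
- *each $\mu_n>0$ is a continuous function of $(x_{n-1},b_0)$.*

*Then the network belongs to $\mathcal N_{Jm+d_0}$. For fixed $J$ and $d_0$, its worst-case error on $\mathcal K$ with exact data is at least*
$$
\exp\big(-(\pi+o(1))\sqrt{qJm}\,\big)\qquad(m\to\infty),
$$
*uniformly in $K$ and in the parameters.*

*Proof.* We may assume that the $\chi_i$ are orthonormal. The function $g$ is invariant under translations orthogonal to them, so
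$$
x_n=W_nx_{n-1}+V_nb_0+\sum_{i=1}^J\gamma_{n,i}\chi_i
$$
for some scalars $\gamma_{n,i}$. The map $(\lambda,z)\mapsto\operatorname{prox}_{\lambda g}(z)$ is continuous for $\lambda>0$. By induction on $n$, the $\gamma_{n,i}$ are continuous on $T(\mathcal K)$.

Given these $Jm$ scalars and the $d_0$ features, the recursion determines $\langle x_m,u_k\rangle$ from $\langle b_0,u_k\rangle$. The conclusion follows from Theorem 3.7. $\square$

**Remark 3.9.** In the moment-constrained network of [1], $J=1$, and $\mu_n$ is computed by a continuous subnetwork. The $\tau_n$ depend on a single ratio, between a high-frequency norm and a low-frequency norm of $b_0$. Thus $d_0=1$, provided that the denominator does not vanish on the signal class. The bound is sharp for the class $\mathcal N_d$. We do not claim that the particular layers (4) attain it.

## 4 Examples with pointwise constraints

A pointwise activation couples all the modes, so Theorem 3.7 does not apply to it. Two other obstructions arise, one at each end of the interval.

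### 4.1 Symmetric constraints

Call $R_n$ an *odd pointwise activation* if $(R_nz)(t)=\vartheta_n(z(t))$, where $\vartheta_n:\mathbb R\to\mathbb R$ is odd and Lipschitz. Examples are the identity, soft thresholding, the projection onto a box $\{|z|\le x_{\max}\}$, and the proximity operator of the logarithmic barrier of this box.

**Theorem 4.1.** *Let $a=1/2$ and $\varepsilon>0$. There is a nonzero continuous signal $x$ such that every network (3) with odd pointwise activations, applied to the exact data $Tx$, satisfies*
$$
\|x_m-x\|\ge(1-\varepsilon)\|x\| .
$$
*The same holds for every multiple of $x$. The depth, the diagonal weights and the activations may all be chosen with knowledge of the signal.*

*Proof.* **An invariant subspace.** Let $N\ge3$ be odd. Let $\mathscr X_N$ consist of the restrictions to $(0,1)$ of the even, locally square integrable functions that satisfy $z(t+2/N)=-z(t)$.

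Such a function is determined by its restriction to $(0,1/N)$, and this interval carries exactly $1/N$ of its squared norm. Expanding that restriction in the functions $\cos((2j+1)N\pi t/2)$ shows that $\mathscr X_N$ is the closed span of the $u_k$ for which $N$ divides $2k+1$.

The first description shows that $\mathscr X_N$ is invariant under odd pointwise activations. The second shows that it is invariant under diagonal operators. Hence $b_0\in\mathscr X_N$ implies $x_m\in\mathscr X_N$.

For every $z\in\mathscr X_N$,
$$
|\langle z,x\rangle|\le\|z\|\Big(N^{-1/2}\|x\|+\|x\|_{L^2(1/N,1)}\Big). \tag{16}
$$
It is therefore enough, for each fixed $N$, to find continuous signals with $T^*Tx\in\mathscr X_N$ and with $\|x\|_{L^2(1/N,1)}/\|x\|$ arbitrarily small.

**Construction of the signals.** Take an even function $\psi\in C_c^\infty(-1,1)$, nonincreasing on $[0,1]$, with $\psi(0)=1$. Set
$$
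\gamma(s)=-\frac1{\sqrt\pi}\int_0^\infty\xi^{-1/2}\psi'(s+\xi)\,d\xi .
$$
The function $\gamma$ is smooth, vanishes for $s\ge1$, and satisfies $\gamma(0)>0$. An integration by parts for $s\le-2$ gives
$$
|\gamma(s)|\le C(1+|s|)^{-3/2},\qquad|\gamma'(s)|\le C(1+|s|)^{-5/2}. \tag{17}
$$
Two half-integrations make one integration, so
$$
\frac1{\sqrt\pi}\int_s^\infty(\xi-s)^{-1/2}\gamma(\xi)\,d\xi=\psi(s).
$$
For $n\ge N$, define
$$
y_n(t)=\sum_{j=0}^{(N-1)/2}(-1)^j\gamma(n(t-t_j)),\qquad t_j=2j/N .
$$
This function vanishes for $t\ge1$. On $(0,1)$, we therefore have
$$
T^*y_n(t)=n^{-1/2}\sum_{j\in\mathbb Z}(-1)^j\psi(n(t-t_j)),
$$
the added terms being zero there. Thus $T^*y_n\in\mathscr X_N$.

By (17), $y_n(0)\to\gamma(0)>0$. Fix $n_0\ge N$ with $y_{n_0}(0)\ne0$, and set
$$
\widetilde y_n=y_n-\frac{y_n(0)}{y_{n_0}(0)}\,y_{n_0},\qquad x^{(n)}=T\widetilde y_n' .
$$
The signal $x^{(n)}$ is continuous. Since $T^2$ is ordinary integration and $\widetilde y_n(0)=0$, we have $Tx^{(n)}=\widetilde y_n$. Consequently $T^*Tx^{(n)}\in\mathscr X_N$.

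**Concentration.** The contribution of $y_{n_0}$ to $x^{(n)}$ is bounded in $\mathscr X$. The term $j=0$ of $y_n$ contributes $n^{1/2}Y(nt)$, where
$$
Y(s)=\frac1{\sqrt\pi}\int_0^s(s-\xi)^{-1/2}\gamma'(\xi)\,d\xi\sim-\frac{\gamma(0)}{\sqrt{\pi s}}\qquad(s\to\infty).
$$
Its squared norm on $(0,1/N)$ is $\int_0^{n/N}Y^2$, which tends to infinity. Its squared norm on $(1/N,1)$ is $\int_{n/N}^nY^2$, which remains bounded.

By (17), a term $j\ge1$ contributes $(-1)^jn^{1/2}\widetilde Y(n(t-t_j))+O(n^{-3/2})$, uniformly on $(0,1)$, where
$$
\widetilde Y(s)=\frac1{\sqrt\pi}\int_{-\infty}^s(s-\xi)^{-1/2}\gamma'(\xi)\,d\xi .
$$
The function $\widetilde Y$ is bounded and is $O(|s|^{-2})$ at $-\infty$. At $+\infty$ it is $O(s^{-3/2})$, by an integration by parts and the integrability of $\gamma$. Hence $\widetilde Y\in L^2(\mathbb R)$, and these terms are bounded in $\mathscr X$.

We conclude that $\|x^{(n)}\|\to\infty$, while $\|x^{(n)}\|_{L^2(1/N,1)}$ remains bounded. By (16),
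$$
\liminf_{n\to\infty}\frac{\operatorname{dist}(x^{(n)},\mathscr X_N)}{\|x^{(n)}\|}\ge\sqrt{1-1/N}.
$$
Taking first $N$ and then $n$ large proves the theorem. $\square$

**Remark 4.2.** The constant one cannot be increased, because the zero network has relative error one. A small multiple of $x$ lies in any given symmetric box. The signals oscillate increasingly fast as $\varepsilon\to0$, so the theorem does not conflict with the moderate average errors reported in [1] for smooth signals.

### 4.2 Nonnegative signals

The box $\mathcal C=\{z:0\le z\le1\}$ used in the experiments of [1] is not symmetric. For this box we treat the variational problem (2), and make no claim about arbitrary finite-depth networks. Let $g$ be either the indicator function of $\mathcal C$, or the barrier $-\int_0^1\ln(z(1-z))$, extended by $+\infty$ outside $\mathcal C$.

**Proposition 4.3.** *Let $0<a<1$, $x\in\mathcal C\setminus\{0\}$, and $\|y^\delta-Tx\|\le\delta$. As $(\delta,\tau,\mu)\to0$ with $\tau,\mu>0$, the minimizers of (2) converge weakly to a function $\widehat x$ that equals one almost everywhere near $t=1$. In particular, if $x$ is continuous on $[0,1]$ and $x(1)<1$, the reconstruction error has a positive lower limit.*

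*Proof.* The set $\mathcal C$ is weakly compact, so the continuous, strictly convex function
$$
J_0(z)=\tfrac12\|B^{-a/2}z\|^2-\langle T^*Tx,z\rangle
$$
has a unique minimizer $\widehat x$ on $\mathcal C$.

Both penalties in (2) are nonnegative. They are finite at the functions $\varepsilon u_0+(1-2\varepsilon)\phi$, where $\phi\in C_c^\infty(0,1)\cap\mathcal C$ and $0<\varepsilon<1/2$. These functions are dense in $\mathcal C$. If $z$ is one of them and $z_*$ minimizes (2), then
$$
J_0(z_*)\le J_0(z)+2\|T\|\delta+\tfrac\tau2\|B^{r/2}z\|^2+\mu g(z).
$$
By weak lower semicontinuity, every weak cluster point of the minimizers equals $\widehat x$.

We now compare the two terms of $\nabla J_0(\widehat x)$ near $t=1$. Since $(Tx)(t)\ge\Gamma(a)^{-1}\int_0^tx$, we have
$$
(T^*Tx)(t)\ge c(1-t)^a
$$
near that point. Choose $\theta$ with $a<\theta<\min\{2a,1\}$. The maximum principle gives, for $\lambda>0$,
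$$
0\le\big((\lambda+B)^{-1}\widehat x\big)(t)
\le\frac1\lambda\Big(1-\frac{\cosh(t\sqrt\lambda)}{\cosh\sqrt\lambda}\Big)
\le\min\big\{1-t,\ (1-t)^\theta\lambda^{\theta/2-1}\big\}.
$$
Inserting this bound in $B^{-a}=\frac\sigma\pi\int_0^\infty\lambda^{-a}(\lambda+B)^{-1}d\lambda$ yields $(B^{-a}\widehat x)(t)\le C(1-t)^\theta$.

Hence $B^{-a}\widehat x-T^*Tx<0$ near $t=1$. Optimality on $\mathcal C$ forces $\widehat x=1$ almost everywhere there. The last assertion follows from the weak lower semicontinuity of the norm. $\square$

## 5 Conclusion

For ordinary integration, diagonal weights can invert the normal operator to any accuracy. For Abel operators of order $0<a<1$, a mode-wise method needs $(1+o(1))\ln^2(1/\varepsilon)/(\pi^2q)$ continuous shared scalars to reach accuracy $\varepsilon$ on a ball of smoothness $q$. Nonlinear processing does not reduce the leading constant. It is attained by a linear correction of the bias, which preserves the diagonal weights on which the certificates of [1] rely. Without such a correction, odd pointwise activations leave a worst-case relative error of one when $a=1/2$, at every depth.

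We have not treated orders $a>1$. Nor do we know whether deep networks with diagonal weights can use a nonsymmetric pointwise activation to compensate for the mismatch.
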